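\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathsf{T}}
\DeclareMathOperator{\VCdim}{VCdim}

\title{Why is learning to cut hard?\\
A one-variable proof of the sample complexity lower bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cut selection model maps an integer program to the weights of a
Chv\'atal--Gomory cut, which is then scored by the gap it closes or by the size
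of the branch-and-cut tree. For both scores, Khalife and Lodi gave a sample
complexity lower bound of $\Omega(d/\epsilon)$, where $d$ is the VC dimension of
the model restricted to one row of the constraint matrix. We give a short,
self-contained proof. When the relaxation lies close enough to the origin, a cut
either solves the instance or changes neither score, and a threshold test on its
weights tells which. One translation of the input then turns sign patterns of the
model into patterns of scores. The proof needs fewer hypotheses than the original,
and no fat-shattering theory. Like the original argument, it concerns learning
from labelled examples with the square loss. We show that this is unavoidable:
under the same hypotheses, the bound is false for minimizing the score from
unlabelled instances.
\end{abstract}

\section{Introduction}

An integer programming solver can generate far more cutting planes than it can
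afford to use, and much recent work lets a trained model make the choice.
\cite{TAF20} trained such a model by reinforcement learning, and \cite{PZK22} by
imitating an expert that looks ahead at the bound. Other approaches are surveyed
in \cite{DK23}. The two usual measures of success are the gap closed and the size
of the branch-and-cut (B\&C) tree. They are not interchangeable: \cite{CB26}
showed that selecting cuts by the first can inflate the second exponentially.

How much data does such a model need? For Chv\'atal--Gomory (CG) cuts, upper
bounds on this \emph{sample complexity} were obtained in \cite{BPSV21} for
constant weights, and in \cite{CKFB24} for weights computed by a neural network.
Khalife and Lodi \cite[Theorem 3.2]{KL25} gave a lower bound for both scores and
for every class of models with two mild closure properties.\footnote{Numbering
and comparisons refer to the arXiv version of \cite{KL25}.} Their theorem is the
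subject of this paper, which rests on two observations.

\begin{enumerate}
\item The proof in \cite{KL25} builds a planar polytope that depends on a margin,
computes its CG cuts over two regions of weights, and rescales the outputs of the
model to steer the weights into those regions. This bounds a fat-shattering
dimension, to which \cite[Theorem 19.5]{AB09} is applied. The steering can be
avoided by fitting the instance to the weights.\\
\emph{Our contribution} is a proof in which one variable is active, and all that
matters about a weight is whether it is below $\frac12$. The score takes exactly
two values, so the statistical step is a one-paragraph average. With two or more
constraints, the proof invokes no outside result. Table~\ref{tab} compares the two
arguments.

\item Two learning problems appear in \cite[Section 2.2]{KL25}: square-loss
learning from labelled examples, to which \cite[Theorem 19.5]{AB09} applies, and
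minimization of the score from unlabelled instances. They are treated there as
interchangeable, but lower bounds do not pass from the first to the second.\\
\emph{Our contribution} is to separate them. We prove the theorem for the first
problem, and show by a counterexample that it fails for the second.
\end{enumerate}

\begin{table}[h]
\centering\small
\caption{Ingredients of the two proofs, for $n$ variables and $m$ constraints.}
\label{tab}
\begin{tabular}{lll}
\toprule
 & \cite{KL25} & This paper\\
\midrule
Active variables & two & one\\
Control of the weights & steered into prescribed intervals & side of $\frac12$ only\\
Statistical step & fat-shattering and \cite[Theorem 19.5]{AB09} & direct averaging\\
Sizes covered & $n\ge2$, $m\ge3$ & $n\ge1$, $m\ge2$ ($m=1$ separately)\\
\bottomrule
\end{tabular}
\end{table}

Several ideas used here are borrowed. From \cite{KL25} we keep the plan of
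translating a shattered set into a row of the matrix, and of opposing a
gap-closing cut to a useless one. The averaging argument is the classical one of
Ehrenfeucht, Haussler, Kearns and Valiant \cite{EHKV89}. The instances closest to
ours are those of Sharma \cite{Sha26}, whose one-variable programs have trees of
one or three nodes according to linear tests on the weights. They serve there to
prove hardness and pseudo-dimension bounds for \emph{constant} weights; ours must
also accommodate an arbitrary shattered set in the matrix. Finally, the fact that
a known target can remove the need for samples was studied for classification in
\cite{BB11}.

Section~\ref{sec:prelim} fixes the definitions, Section~\ref{sec:results} states
the results, and Section~\ref{sec:discussion} lists what remains open. All proofs
are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We recall the setting of \cite{KL25}, beginning with the integer programming side.

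\subsection{Branch and cut and cutting planes}

An instance $I=(A,b,c)\in\I$ is an integer linear program (ILP)
\[
\max\{c^\T x : Ax\le b,\ x\ge0,\ x\in\Z^n\}
\]
with $m$ constraints. We identify it with a point of $\R^N$, $N=mn+m+n$, whose
first $n$ coordinates are the first row of $A$. The CG cut \cite{Gom58,Chv73} with
weights $u\in[0,1]^m$ is
\[
\lfloor u^\T A\rfloor\, x\le\lfloor u^\T b\rfloor .
\]
One cut is added to the linear programming (LP) relaxation at the root. The
algorithm then branches on fractional variables until every leaf is infeasible,
integral or pruned by its bound.

The score $s(I,u)$ is one of the following. The \emph{gap closed} is
$(z_{\rm LP}-z_u)/(z_{\rm LP}-z_{\rm IP})$, where $z_{\rm LP}$ and $z_u$ are the
LP values before and after the cut, and $z_{\rm IP}$ is the integer
optimum.\footnote{Our hard instances have $z_{\rm IP}=0$, so dividing by
$z_{\rm LP}$ instead gives the same score.} The \emph{tree size} score is the
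number of nodes after the cut, under any fixed normalization.

Two outcomes will matter, both on instances whose tree has three nodes without a
cut. Let $s_0$ be the score of a cut that closes the whole gap and leaves one
node. Let $s_1$ be the score of a cut that closes none of the gap and leaves three
nodes. Put
\[
\Delta:=|s_1-s_0|>0 .
\]
This constant only records the normalization. It equals $1$ for the gap closed,
$2$ for the node count, and $\frac23$ for the relative reduction of the node count.

As an example, take $\max\{x: 2x\le2,\ 2x\le\frac14,\ x\in\Z_{\ge0}\}$ and
$u_2=\frac12$. The cut is
$\lfloor 2u_1+1\rfloor x\le\lfloor 2u_1+\frac18\rfloor$. For $u_1<\frac7{16}$ it
reads $x\le0$ and scores $s_0$. For $u_1\ge\frac7{16}$ the LP optimum $\frac18$
survives, and the score is $s_1$. Our proof is a general form of this example.

\subsection{Learning theory}

\begin{definition}[VC dimension]
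A class $\mathcal H$ of real functions \emph{shatters} $z_1,\dots,z_d$ if for each
$y\in\{0,1\}^d$ some $h\in\mathcal H$ satisfies $h(z_j)\ge0\iff y_j=1$ for all
$j$. The supremum of such $d$ is $\VCdim(\mathcal H)$.\footnote{Using $>0$ instead
gives the same dimension for classes closed under negation, as ours are. Shattered
points will be rows of instances, so they are rational if $A$ and $b$ are required
to be rational. The proofs are the same for rational and for real data.}
\end{definition}

\begin{definition}[Sample complexity, as in \cite{AB09}]\label{def:mL}
Let $\mathcal G$ be a class of real functions on $\I$. The \emph{risk} of $g$
under a distribution $\D$ of labelled instances $(I,Y)$ is $\E(g(I)-Y)^2$. A
learning algorithm $L$ maps a labelled sample to a member of $\mathcal G$. Its
sample complexity $m_L(\epsilon,\delta)$ is the least $t_0$ with the following
property: for every $\D$ and every $t\ge t_0$, with probability at least
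$1-\delta$ over $t$ independent examples, the risk of the output exceeds the
infimum over $\mathcal G$ by less than $\epsilon$.
\end{definition}

\begin{remark}[The label-free problem]\label{rem:m0}
The quantity $m_L$ is the one bounded by \cite[Theorem 19.5]{AB09}, and hence by
the argument of \cite{KL25}. That paper also defines a quantity
$m_0(\epsilon,\delta)$, for which the sample consists of instances alone and the
risk is the expected score, viewed as a loss in $[0,1]$. It relates the two by
setting all labels to $0$. Doing so restricts the set of distributions, which
preserves upper bounds but need not preserve lower bounds.
\end{remark}

\section{Statement of results}\label{sec:results}

We write $[d]=\{1,\dots,d\}$. Throughout, $\F$ is a nonempty class of functions
$f=(f_1,\dots,f_m):\R^N\to\R^m$.

\subsection{Over labelled instances}

For $w\in\R^{N-n}$, let $\F_i[n](w):=\{z\mapsto f_i(z,w):f\in\F\}$, a class of
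functions of the first row of $A$. The hypotheses of \cite{KL25} are the
following.

\begin{enumerate}
\item[] \textbf{Assumption 1.} If $f\in\F$, then $\F$ contains $f(\cdot+\mu)$ for
each $\mu\in\R^N$. It also contains each function obtained from $f$ by multiplying
one output coordinate by a real number.
\item[] \textbf{Assumption 2.} For each $i$, the number $\VCdim(\F_i[n](w))$ does
not depend on $w$.
\end{enumerate}

The second follows from the first, since by translation the class $\F_i[n](w)$
itself does not depend on $w$. We set
$\VCdim(\F[n]):=\max_{i\in[m]}\VCdim(\F_i[n](0))$.

\begin{definition}
A \emph{squeezing function} is a map $\sigma':\R\to[0,1]$, applied coordinatewise,
such that $\sigma'(v)\ge\frac12$ if and only if $v\ge0$. The class of scores
generated by $\F$ is
\[
\F_{s,\sigma'}:=\{I\mapsto s(I,\sigma'(f(I))):f\in\F\}.
\]
\end{definition}

\begin{theorem}[{\cite[Theorem 3.2]{KL25}}]\label{thm:main}
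Let $\F$ satisfy Assumption 1, let $\sigma'$ be a squeezing function, and let $s$
be either score. Every learning algorithm $L$ for $\F_{s,\sigma'}$ has
\[
m_L(\epsilon,\delta)=\Omega\!\left(\frac{\VCdim(\F[n])}{\epsilon}\right).
\]
Precisely, if $m\ge2$, $0<\epsilon\le\Delta^2/4$ and $0<\delta<1/6$, then
\[
m_L(\epsilon,\delta)\ \ge\ \frac{\Delta^2}{16}\cdot\frac{\VCdim(\F[n])}{\epsilon}.
\]
If $m=1$, the same holds with $2560$ in place of $16$, for
$\epsilon\le\Delta^2/64$ and $\delta\le1/100$.
\end{theorem}

The further hypothesis $(0,1)\subset\sigma'(\R)$ of \cite{KL25} is not needed. For
$m\ge2$, the proof also gives the following.
\begin{itemize}
\item The bound holds even if the labels are the exact scores of an unknown member
of $\F$.
\item Lemma~\ref{lem:patterns} shows that the fat-shattering dimension of
$\F_{s,\sigma'}$ is at least $\VCdim(\F[n])$ at every margin up to $\Delta/2$.
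This recovers the Transfer Lemma of \cite{KL25}.
\item The shattered points may vary in all $mn$ entries of $A$, and not only in
its first row.
\end{itemize}

\subsection{Over unlabelled instances}

Let $\ell:\I\times[0,1]^m\to[0,1]$ be a loss that depends on the weights only
through the cut. Examples are the fraction of the gap left open, the capped and
normalized tree size, and their squares. The label-free problem of
Remark~\ref{rem:m0} is to minimize $\E\,\ell(I,\sigma'(f(I)))$ over $f\in\F$.

\begin{proposition}\label{prop:nolabels}
There is an absolute constant $C$ such that, for all $m,n,d\ge1$ and all $\ell$
and $\sigma'$, some class $\F$ satisfies Assumptions 1 and 2, has
$\VCdim(\F[n])=d$, and admits a label-free algorithm with
\[
m_0(\epsilon,\delta)\le\frac{C}{\epsilon^2}\log\frac{2}{\epsilon\delta}
\qquad\text{for all }\epsilon,\delta\in(0,1).
\]
\end{proposition}

Fix $\epsilon$ and $\delta$ and let $d$ grow. It follows that
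Theorem~\ref{thm:main} cannot hold for $m_0$ with a constant and a range of
$\epsilon,\delta$ that are independent of the class.

\section{Discussion and open problems}\label{sec:discussion}

The lower bound needs very little integer programming: the rounding of one
right-hand side is enough to expose the sign of one output of the model.
Proposition~\ref{prop:nolabels} limits how the bound should be read, since closure
properties and a large VC dimension do not by themselves make good cuts hard to
learn. The class in that proposition is artificial, however. We leave open whether
a label-free bound of order $\VCdim(\F[n])/\epsilon$ holds for ReLU networks. We
have also not treated the separate result of \cite{KL25} on cuts from the simplex
tableau.

\appendix
\section{Proofs of main results}\label{sec:proofs}

\subsection{The lower bound}\label{sec:core}

Fix an integer $d$ with $1\le d\le\VCdim(\F[n])$. It suffices to prove the bound
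with $d$ in place of $\VCdim(\F[n])$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m\ge2$]
Take $I_0,\dots,I_d$ from Lemma~\ref{lem:patterns} below, and put
$p:=4\epsilon/\Delta^2\le1$. For $y\in\{0,1\}^d$, let $\D_y$ give mass $p/d$ to
$(I_j,s_{y_j})$ for each $j\in[d]$, and mass $1-p$ to $(I_0,s_1)$. By the lemma,
the least risk under $\D_y$ is $0$.

Draw $y$ uniformly, and run $L$ on $t\le d/(4p)$ examples from $\D_y$. Let $Z$ be
the fraction of $I_1,\dots,I_d$ on which the output differs from the label. The
risk of the output is $p\Delta^2Z=4\epsilon Z$. Each $I_j$, $j\in[d]$, is missing
from the sample with probability at least $1-tp/d\ge\frac34$. Given that it is
missing, $y_j$ is a fair coin independent of the sample, so the output errs on
$I_j$ with probability $\frac12$. Since $Z\le1$,
\[
\tfrac38\ \le\ \E Z\ \le\ \tfrac14+\tfrac34\Pr\bigl[Z\ge\tfrac14\bigr].
\]
Thus, for some $y$, the risk is at least $\epsilon$ with probability at least
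$\frac16>\delta$. Hence $m_L(\epsilon,\delta)\ge d/(4p)=\Delta^2d/(16\epsilon)$.
\end{proof}

Write $a$ for the first \emph{column} of $A$. Call an instance \emph{small} if $A$
and $b$ have positive entries, $c=(1,-1,\dots,-1)$, and $\tau:=\min_k b_k/a_k$
satisfies $\tau<1$ and $\tau\sum_k a_k\le1$.

\begin{lemma}[Threshold Lemma]\label{lem:threshold}
For every small instance $I$ and every $u\in[0,1]^m$,
\[
s(I,u)=\begin{cases}s_0&\text{if }u^\T b<1\le u^\T a,\\
s_1&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
The rows of $A$ and the cut have nonnegative coefficients, so $x_2,\dots,x_n$
vanish in every LP optimum. The problem is therefore to maximize
$x_1\in[0,\tau]$, the integer optimum is $0$, and the cut reads
$\lfloor u^\T a\rfloor x_1\le\lfloor u^\T b\rfloor$.

If $u^\T b<1\le u^\T a$, the cut forces $x_1=0$, which closes the gap at the root.
Otherwise $x_1=\tau$ satisfies the cut: either the left side is $0$, or the right
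side is at least $1\ge\tau\sum_k a_k$. In that case the algorithm branches on
$x_1$, as it does without the cut. The child $x_1\le0$ is integral and the child
$x_1\ge1$ is infeasible, so the tree has three nodes.
\end{proof}

\begin{lemma}[From signs to scores]\label{lem:patterns}
Let $m\ge2$. There are small instances $I_0,\dots,I_d$ such that every cut scores
$s_1$ on $I_0$, and for each $y\in\{0,1\}^d$ some $g\in\F_{s,\sigma'}$ has
$g(I_j)=s_{y_j}$ for all $j\in[d]$. In particular, all scores on these instances
lie in $\{s_0,s_1\}$.
\end{lemma}

\begin{proof}
Let $c=(1,-1,\dots,-1)$ throughout. For $I_0$, let all entries of $A$ be
$\frac1{2m}$ and all entries of $b$ be $\frac1{4m}$. This instance is small and
has $u^\T a<1$ for every $u$, so its score is always $s_1$.

\emph{The weights.} Let $\F_i[n](0)$ shatter $z_1,\dots,z_d$, and let $f^y\in\F$
realize the pattern $y$. By Assumption~1 we may multiply its outputs other than
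the $i$th by $0$. The vectors $u^{y,j}:=\sigma'(f^y(z_j,0))$ then satisfy
\[
u^{y,j}_i\ge\tfrac12\iff y_j=1,\qquad\qquad
u^{y,j}_k\ge\tfrac12\quad\text{for }k\ne i .
\]

\emph{The right-hand side.} Put $b_i=2$, and $b_k=\eta$ for $k\ne i$, so that
$2u_i\le u^\T b\le2u_i+m\eta$ on $[0,1]^m$. There are finitely many pairs $(y,j)$,
so a small enough rational $\eta\in(0,\frac1{2m}]$ gives, for all of them,
\begin{equation}\label{eq:bit}
(u^{y,j})^\T b<1\iff y_j=0 .
\end{equation}

\emph{The translation.} Choose an integer $R\ge1$ with $\|z_j\|_\infty\le R$ for
all $j$. Let $\mu\in\R^N$ encode the matrix with all entries $3R$, together with
$b$ and $c$, and set $I_j:=(z_j,0)+\mu$. The matrix of $I_j$ has entries in
$[2R,4R]$. Looking at any row $k\ne i$, we get
\[
\tau\le\frac{\eta}{2R}<1,\qquad
\tau(a_1+\dots+a_m)\le2m\eta\le1,\qquad
(u^{y,j})^\T a\ge\tfrac12\cdot2R\ge1 .
\]
So $I_j$ is small. The function $f^y(\cdot-\mu)\in\F$ assigns it the weights
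$u^{y,j}$, which score $s_{y_j}$ by \eqref{eq:bit} and
Lemma~\ref{lem:threshold}.
\end{proof}

This completes the proof for $m\ge2$, and so for every size covered by the
construction in \cite{KL25}.

\subsection{The boundary case of a single constraint}

With one constraint, the only weight may be $0$. We handle this with Sauer's lemma
\cite{Sau72}: a family of more than $\sum_{k\le r}\binom dk$ subsets of $[d]$
induces all subsets of some set of size $r+1$.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $m=1$]
Define $I_0$, $c$ and the numbers $u^{y,j}$ as in the proof of
Lemma~\ref{lem:patterns}. The set $\{j:y_j=0\}$ is the union of
$U_y:=\{j:u^{y,j}=0\}$ and $V_y:=\{j:0<u^{y,j}<\frac12\}$. Hence one of the
families $\{U_y\}$ and $\{V_y\}$ has at least $2^{d/2}$ members. The entropy bound
gives $\sum_{k\le d/10}\binom dk\le2^{0.47d}$, so that family induces all subsets
of some $J\subseteq[d]$ with $|J|>d/10$. Translate the $z_j$ by a common integer
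vector so that all entries exceed $2$, and exceed $1/u^{y,j}$ whenever
$u^{y,j}\ne0$. As before, the translation also lets us choose $b$.

If the family is $\{U_y\}$, take $b=\frac12$. The instances are small, and
$u^{y,j}$ scores $s_1$ exactly when $j\in U_y$. The averaging argument of
Section~\ref{sec:core} applies with $J$ in place of $[d]$.

If the family is $\{V_y\}$, take $b=2$, so that the LP optimum is $x_1=2/a<1$. For
$j\in V_y$, the cut forces $x_1=0$. For $j\notin V_y$, the point $x_1=1/a$
satisfies the cut, so the tree has three nodes and at most half of the gap is
closed. Every cut leaves one or three nodes, so for the tree size the averaging
argument again applies on $J$.

For the gap closed in this last case, run the same argument on $J$ with the labels
$1$ and $\frac14$, keeping the label $s_1$ on $I_0$. Take $p=64\epsilon$ and
$t\le|J|/(4p)$. The least risk is at most $p/16$. Let $Z\in[0,1]$ be the mean
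squared error of the output over $J$, so that its risk is $pZ$. A missing instance
has expected squared error at least $(3/8)^2$, so $\E Z\ge\frac{27}{256}$ and
$\Pr[Z\ge\frac{20}{256}]\ge\frac7{256}>\delta$. On this event the excess risk is
at least $p/64=\epsilon$. Hence
$m_L(\epsilon,\delta)\ge|J|/(256\epsilon)\ge d/(2560\epsilon)$.
\end{proof}

\subsection{The label-free counterexample}

The \emph{pseudo-dimension} of a class is the largest number of points that it
shatters after a fixed threshold is subtracted at each point. We use the standard
uniform convergence theorem \cite{Hau92,AB09}, under the usual measurability
conventions. For a $[0,1]$-valued class of pseudo-dimension at most $k$, a sample
of size $O(\epsilon^{-2}(k\log\frac2\epsilon+\log\frac2\delta))$ makes all
empirical means differ from their expectations by less than $\epsilon/2$, with
probability at least $1-\delta$.

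\begin{proof}[Proof of Proposition~\ref{prop:nolabels}]
Let $S:=\{(2^j,0,\dots,0):j\in[d]\}\subset\R^N$, and let $\F$ consist of all
functions $\R^N\to\R^m$ that vanish outside some translate of $S$. Assumption 1
holds, and hence so does Assumption 2. The values on $S$ are arbitrary, and no
$f_i$ is negative at more than $d$ points, so $\VCdim(\F[n])=d$. The differences
$2^j-2^k$ with $j\ne k$ are distinct, so two distinct translates of $S$ share at
most one point.

An instance $I$ has finitely many CG cuts with weights in $[0,1]^m$. We can
therefore choose $v(I)\in\R^m$ minimizing $\ell(I,\sigma'(v))$. For a translate
$T$ of $S$, let $f_T\in\F$ equal $v$ on the instances in $T$, and $0$ elsewhere.
Put $\ell_T(I):=\ell(I,\sigma'(f_T(I)))$. On every instance, $f_T$ is at least as
good as any function that vanishes outside $T$. So the infimum of the expected
loss over $\F$ is $\inf_T\E\,\ell_T$.

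The value $\ell_T(I)$ depends on $T$ only through whether $I\in T$. If the class
$\{\ell_T\}$ had pseudo-dimension at least $3$, some three instances would show
all eight membership patterns. One translate would then contain all three and
another exactly two, which is impossible. The pseudo-dimension is thus at most
$2$. By uniform convergence, the algorithm that returns an $f_T$ of least
empirical loss has the stated sample complexity.
\end{proof}

\end{document}
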